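# Two network outputs suffice for Gaussian flow matching, and $k$ outputs cost a factor $d/k$

Claude

*Autonomous unpublished manuscript*

## Abstract

This note asks how few numbers a network must output when the linear parametrization of the generator may depend on time and state, but the conditional probability path is held fixed. For the Gaussian path on $\mathbb R^d$, $d\ge2$, and smooth velocities of at most exponential growth, the answer is exactly two. We give the two regression targets in closed form and prove that one is never enough. We then determine what $k\ge 2$ outputs cost, measured by the irreducible part of the conditional loss. The sharp worst-case factor is $d/k$, and it can be approached without knowing the data distribution. For a given data distribution the cost has an exact variational formula. This reduces to water-filling for Gaussian data, and gives the factor $\max(1,n/k)$ at low noise for data on an $n$-dimensional manifold.

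## 1 Introduction

In Generator Matching (Holderrieth et al., 2025), a network outputs a vector, and a fixed linear map turns that vector into the generator of a Markov process. Billera, Nordlinder and Murrell (2025), henceforth BNM, showed that this map may depend on both time and state. They keep the output space $V_{t,x}$ finite dimensional so that a network can represent its elements. How small can $V_{t,x}$ be?

For flow matching on $\mathbb R^d$, velocity, noise and endpoint prediction all use $d$ outputs. However, a conditional path determines only the divergence of its probability flux. The remaining freedom can be used to steer the flux into a few directions that change from place to place.

If each of $d$ directions is available on a fraction $k/d$ of the space, motion in that direction should be $d/k$ times faster there. This suggests that the variance of the regression target grows by a factor $d/k$. The difficulty is that the rerouted flux must be smooth and must reproduce every conditional path exactly. We show that the heuristic gives the right constant for every $k\ge2$, and that for $k=1$ no such flux exists.

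## 2 Preliminaries

Let $d\ge2$. For $z\in\mathbb R^d$ and $t\in[0,1]$, let $p_t^z$ be the density of $\mathcal N(\alpha_tz,\sigma_t^2I)$. The schedules are smooth, with $\alpha_0=0$, $\sigma_t>0$ and $(\alpha_t/\sigma_t)'>0$. An example is $\alpha_t=t$, $\sigma_t=1-(1-\sigma_{\min})t$ (Lipman et al., 2023). The standard conditional velocity is
$$v_t^z(x)=\beta_tx+\kappa_tz,\qquad \beta_t=\sigma_t'/\sigma_t,\qquad \kappa_t=\sigma_t(\alpha_t/\sigma_t)'>0 .$$

A *family* is a smooth map $(t,x,z)\mapsto u_t^z(x)\in\mathbb R^d$ such that it and each of its partial derivatives is bounded by $Ce^{C(|x|+|z|)}$, where $C$ may depend on the derivative. We write $u\sim\tilde u$ if
$$\operatorname{div}(p_t^zu_t^z)=\operatorname{div}(p_t^z\tilde u_t^z)\quad\text{for all }t,z.$$
A family is *admissible* if $u\sim v$, that is, if it solves the Kolmogorov Forward Equation (KFE) for every conditional path.

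A family *has $k$ outputs* if, for each $(t,x)$, the set $\{u_t^z(x):z\in\mathbb R^d\}$ lies in an affine subspace of dimension $k$. Equivalently,
$$u_t^z(x)=b_t(x)+A_t(x)F_t^z(x),\qquad F_t^z(x)\in\mathbb R^k,$$
where $A_t(x)$ has orthonormal columns. One can take $b=u^0$ and obtain a Borel $A$ by Gram–Schmidt. The conditional generator is then
$$\mathcal L_t^zf(x)=\langle A_t(x)^\top\nabla f(x),F_t^z(x)\rangle+b_t(x)\cdot\nabla f(x).$$
This is a sum of linear parametrizations as in BNM, Sections 4.5–4.6, and only $F$ needs to be learned.

The data distribution $\mu$ is assumed to have all exponential moments and not to be a point mass. Let $Z\sim\mu$, let $X_t\mid Z\sim p_t^Z$, and let $p_t$ be the density of $X_t$. For admissible $u$, the marginal velocity $\bar u_t(x)=\mathbb E[u_t^Z(x)\mid X_t=x]$ is smooth, solves the continuity equation for $p_t$, and satisfies $\int_0^1\mathbb E|\bar u_t(X_t)|\,dt<\infty$. Under these three conditions its flow exists on $[0,1]$ from $p_0$-almost every point and carries $p_0$ to $p_t$ (Ambrosio et al., 2008, Proposition 8.1.8). We therefore need no Feller assumption.

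Combine the time distribution and the loss weight into a measure $m(dt)=w(t)\mathcal D(dt)$. Our results hold for every finite nonzero Borel measure $m$. Unless indicated otherwise, $\int$ denotes integration over $[0,1]\times\mathbb R^d$ against $m(dt)\,dx$. The squared conditional loss decomposes as
$$\mathbb E\big[w(t)|F_t^Z(X_t)-F_t^\theta(X_t)|^2\big]=\mathbb E\big[w(t)|F_t(X_t)-F_t^\theta(X_t)|^2\big]+\mathcal V(u),$$
where $F_t$ is the posterior mean of $F_t^Z$ and
$$\mathcal V(u)=\int\operatorname{tr}S_u,\qquad S_u(t,x)=p_t(x)\operatorname{Cov}\big(u_t^Z(x)\mid X_t=x\big).$$
We call $\mathcal V(u)$ the *loss floor*. It is the constant separating the conditional and marginal losses in BNM, Section 4.4. Since $A$ has orthonormal columns, it is measured in units of velocity for every $k$. We study
$$\mathcal V_k=\inf\{\mathcal V(u):u\text{ is admissible and has }k\text{ outputs}\}.$$

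Two functions of a positive semidefinite matrix $S$ will appear. Let $\Psi_k(S)$ be the sum of its $k$ largest eigenvalues. With $\mathbb F_k=\{M=M^\top:0\preceq M\preceq I,\ \operatorname{tr}M=k\}$, let
$$\Phi_k(S)=\inf\{\operatorname{tr}(M^{-1}S):M\in\mathbb F_k,\ M\succ0\}.$$
Appendix A gives $\Phi_k$ in closed form.

## 3 Previous work

It is known that a few bracket-generating vector fields can transport densities. Khesin and Lee (2009) realize smooth paths of positive densities on compact manifolds in this way, by solving a subelliptic equation. Elamvazhuthi et al. (2024) use exact tracking of this kind for diffusion-based control. Elamvazhuthi (2025) develops flow matching for control-affine systems, and Morteza (2026) trains two scalar controls on $\mathbb R^d$ by maximum likelihood. Lee and Zimmerman (2026) regress on the controls of horizontal paths in step-two Carnot groups, which changes the conditional path and needs at least about $\sqrt{2d}$ outputs. The idea that two controls can suffice is thus not ours. To our knowledge, the closed-form targets for the Gaussian path, the impossibility of one output, and the optimal loss floor are new.

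Our upper bound borrows from the theory of composites. Layering materials along a common eigenvector to attain the arithmetic mean of their conductivities is due to Schulgasser (1977); see also Avellaneda et al. (1988). We need a version that is smooth, exact at a finite scale, and valid for all $z$ at once. The quantity $\Phi_k(S)$ is the squared spectral $k$-support norm of $S^{1/2}$ (Argyriou et al., 2012; McDonald et al., 2014). The same water-filling appears in unbiased gradient sparsification (Wangni et al., 2018), where there is no continuity equation to satisfy.

## 4 Result

### 4.1 Moving a flux into thin layers

A *profile* is a smooth $1$-periodic function $\chi\ge0$ with $\int_0^1\chi=1$. Given a profile, a unit vector $a$ and $\delta\in(0,1]$, put
$$h(s)=\delta\int_0^{s/\delta}\chi(r)\,dr,\qquad \ell(x)=h(a\cdot x)-a\cdot x,\qquad \chi^\delta(x)=\chi(a\cdot x/\delta).$$
Since $h$ is nondecreasing and fixes $\delta\mathbb Z$, we have $|\ell|\le\delta$. For a family $g$ with $a\cdot g=0$, define $Tg$ at each time by
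$$p^z(x)(Tg)^z(x)=\chi^\delta(x)\,(p^zg^z)(x+\ell(x)a)-a\int_0^{\ell(x)}\operatorname{div}(p^zg^z)(x+ra)\,dr. \tag{1}$$

**Lemma 4.1.** The following hold.

(a) $Tg$ is a family and $Tg\sim g$.

(b) $(Tg)^z(x)$ lies in the span of $a$ and $\chi^\delta(x)g^z(x+\ell(x)a)$. If all $g^z$ are supported in a closed set $K\subset[0,1]\times\mathbb R^d$, then all $(Tg)^z$ are supported in $K+[-\delta,\delta]a$.

(c) $Tg=\chi^\delta g+\delta r_\delta$, where $|r_\delta|+|\nabla_zr_\delta|\le Ce^{C(|x|+|z|)}$ with $C$ independent of $\delta$.

*Proof.* Write $x=y+sa$ with $y\perp a$, and let $D(y,s)=\operatorname{div}(p^zg^z)$. Since $g\perp a$, this divergence involves only derivatives in $y$. The divergence of (1) is therefore
$$h'(s)D(y,h(s))-\partial_s\int_s^{h(s)}D(y,r)\,dr=D(y,s).$$
For $|r|\le1$, the ratio
$$\frac{p^z(x+ra)}{p^z(x)}=\exp\Big(-\frac{r\,a\cdot(x-\alpha z)}{\sigma^2}-\frac{r^2}{2\sigma^2}\Big)$$
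and all its derivatives grow at most exponentially in $(x,z)$. This proves (a). Part (b) is read off from (1). Part (c) follows from the same growth bounds, the mean value theorem and $|\ell|\le\delta$. ∎

### 4.2 Two outputs suffice

Fix $\delta\in(0,1]$ and profiles $\chi_2,\dots,\chi_d$ with disjoint supports, and let $h_2,\dots,h_d$ be as above. Choose a smooth periodic unit vector $E(s)\perp e_1$ that equals $e_i$ on $\operatorname{supp}\chi_i$. Write
$$\rho(r)=\exp\Big(\frac{(x_1-\alpha_tz_1)^2-(r-\alpha_tz_1)^2}{2\sigma_t^2}\Big).$$

**Theorem 4.2.** The family
$$u_t^z(x)=\beta_tx+F^z_{t,1}(x)\,e_1+F^z_{t,2}(x)\,E(x_1/\delta)$$
is admissible, where
$$F^z_{t,1}(x)=\kappa_t\Big(z_1+\sum_{i=2}^d\frac{z_i(x_i-\alpha_tz_i)}{\sigma_t^2}\int_{x_1}^{h_i(x_1)}\rho(r)\,dr\Big),$$
$$F^z_{t,2}(x)=\kappa_t\sum_{i=2}^d z_i\,\chi_i(x_1/\delta)\,\rho(h_i(x_1)).$$

*Proof.* In $v^z=\beta x+\kappa\sum_iz_ie_i$, replace each term $z_ie_i$ with $i\ge2$ by $T_i(z_ie_i)$, where $T_i$ uses $a=e_1$ and the profile $\chi_i$. The result is admissible by Lemma 4.1(a). Substituting $\partial_ip^z=-\sigma^{-2}(x_i-\alpha z_i)p^z$ into (1), and using $\chi_ie_i=\chi_iE$, gives the formulas. ∎

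**Remark 4.3.** Training uses the usual samples $(Z,X_t)$ and needs no simulation. The targets require $O(d)$ evaluations of one-dimensional functions, since the integrals are differences of Gaussian distribution functions. If $\sigma_1=0$, the theorem applies on every interval $[0,T]$ with $T<1$.

### 4.3 One output does not suffice

Fix an admissible $u$ and a time $t>0$. Let $\gamma$ be the standard Gaussian density, and set
$$y=\frac x\sigma,\qquad \xi=\frac{\alpha z}\sigma,\qquad W^\xi(y)=\frac{\alpha}{\kappa\sigma}(u^z-u^0)(x),\qquad b(y)=\frac\alpha{\kappa\sigma}\big(u^0(x)-\beta x\big).$$
Admissibility reads $\operatorname{div}\big(\gamma e^{\xi\cdot y}(W^\xi+b-\xi)\big)=0$. At $\xi=0$ this says $\operatorname{div}(\gamma b)=0$. Hence, with $c(y)=y+b(y)$ and $J^\xi=\gamma e^{\xi\cdot y}W^\xi$,
$$\operatorname{div}J^\xi=\gamma e^{\xi\cdot y}\big(|\xi|^2-\xi\cdot c\big). \tag{2}$$
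There are also constants $C,\Gamma$ with $|W^\xi(y)|\le Ce^{\Gamma(|y|+|\xi|)}$.

**Lemma 4.4.** Let $G\subset\mathbb R^d$ be a nonempty open set that is invariant under the local flow of every $W^\xi$. Then $G$ has full Lebesgue measure.

*Proof.* Let $\varphi$ be smooth and compactly supported. The flow of $\varphi J^\xi$ preserves the intersection of $G$ with any large ball. Differentiating the volume of this set gives $\int_G\operatorname{div}(\varphi J^\xi)\,dy=0$. Both $J^\xi$ and its divergence are integrable, so we may let $\varphi\to1$. With $f=\gamma\mathbf 1_G$, equation (2) gives
$$\int f(y)\big(|\xi|^2-\xi\cdot c(y)\big)e^{\xi\cdot y}\,dy=0\qquad\text{for all }\xi\in\mathbb R^d.$$
The left side is entire in $\xi$, so it also vanishes for imaginary $\xi$. By uniqueness of the Fourier transform, $\Delta f+\operatorname{div}(cf)=0$ in the sense of distributions.

This equation is elliptic with smooth coefficients, so $f$ agrees almost everywhere with a smooth function. Thus $\mathbf 1_G$ agrees almost everywhere with a continuous function, which must be the constant $1$. ∎

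**Corollary 4.5.** If $A_t(x)$ does not depend on $x$, an admissible family needs $d$ outputs, even when $b_t(x)$ is arbitrary.

*Proof.* With fewer outputs, all $W^\xi$ would be parallel to one hyperplane. An open half-space would then contradict Lemma 4.4. ∎

Time dependence alone therefore saves nothing. State dependence reduces the number of outputs to two, and no further.

**Theorem 4.6.** No admissible family has one output.

*Proof.* Suppose that $u$ has one output. The set $U=\{y:W^\xi(y)\ne0\text{ for some }\xi\}$ is open, and it is nonempty by (2). On $U$ the vectors $W^\xi(y)$ span a smooth line field. We call its maximal integral curves *leaves*. We show that leaves are nearly straight, and then that some leaf is far from straight.

Let $y(s)$, $0\le s\le L$, be an arc of a leaf, parametrized by length. Near each of its points, its tangent extends uniquely to a smooth unit vector field $\mathbf t$ along the line field. Put
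$$j^\xi(s)=J^\xi(y(s))\cdot y'(s),\qquad q(s)=\exp\int_0^s(\operatorname{div}\mathbf t)(y(r))\,dr .$$
Since $J^\xi$ is parallel to $\mathbf t$, we have $(qj^\xi)'=q\operatorname{div}J^\xi$ along the arc.

Take $\xi=r\nu$, where $|\nu|=1$ and $r\ge1+\max_s|c(y(s))|$. Then $|\xi|^2-\xi\cdot c\ge1$ on the arc, and (2) yields
$$\int_0^Lq(s)\gamma(y(s))e^{r\nu\cdot y(s)}\,ds\le\big[qj^{\xi}\big]_0^L\le C'e^{\Gamma r}\big(e^{r\nu\cdot y(0)}+e^{r\nu\cdot y(L)}\big).$$
Here $C'$ depends on the arc but not on $r$. Taking logarithms, dividing by $r$ and letting $r\to\infty$ gives
$$\max_s\nu\cdot y(s)\le\Gamma+\max\{\nu\cdot y(0),\nu\cdot y(L)\}.$$
This holds for every $\nu$. So every arc of a leaf lies within distance $\Gamma$ of the segment joining its endpoints.

Now let $B\subset U$ be an open ball, and let $G_B$ be the union of the leaves that meet $B$. This set is open. It is also invariant, since a trajectory of $W^\xi$ is either constant or contained in a leaf. By Lemma 4.4 it has full measure. In particular, $U$ is dense.

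Take an equilateral triangle of height greater than $\Gamma+2$, and balls $B_1,B_2,B_3\subset U$ lying within distance $1$ of its three vertices. The set $G_{B_1}\cap G_{B_2}\cap G_{B_3}$ has full measure, so some leaf visits all three balls. One of the three visits occurs between the other two. That point is farther than $\Gamma$ from the segment joining the other two, a contradiction. ∎

**Remark 4.7.** The proof uses the growth bound as $|z|\to\infty$. It makes no claim about families defined only for $z$ in a bounded set.

**Example 4.8.** The obstruction is global, and it disappears on the torus $\mathbb R^d/\mathbb Z^d$. Let $p_t^z$ be any smooth positive path there. Choose $\omega$ with $|n\cdot\omega|\ge c|n|^{-d}$ for some $c>0$ and all nonzero $n\in\mathbb Z^d$. Dividing Fourier coefficients by $2\pi i\,n\cdot\omega$ gives a smooth solution of $\omega\cdot\nabla f^z_t=-\partial_tp_t^z$. Then $u_t^z=(f_t^z/p_t^z)\,\omega$ solves the KFE with one output.

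### 4.4 Lower bounds on the loss floor

Write $\hat z_t(x)$ and $\Sigma_t(x)$ for the posterior mean and covariance of $Z$, so that $S_v=\kappa_t^2p_t\Sigma_t$.

**Theorem 4.9.** Every admissible $u$ with $k$ outputs satisfies
$$\mathcal V(u)\ge\frac{\mathcal V(v)^2}{\int\Psi_k(S_v)}.$$
If $\mu$ is Gaussian, it also satisfies $\mathcal V(u)\ge\int\Phi_k(S_v)$.

*Proof.* Fix $t$. The field $\hat z$ is a gradient: it is constant if $t=0$, and $\alpha\hat z=x+\sigma^2\nabla\log p_t$ otherwise. It has at most linear growth, since Jensen's inequality gives
$$e^{|x-\alpha\hat z(x)|^2/2\sigma^2}\le\mathbb E\big[e^{|x-\alpha Z|^2/2\sigma^2}\mid X_t=x\big]=\frac{(2\pi\sigma^2)^{-d/2}}{p_t(x)}\le Ce^{C|x|^2}.$$

Let $\Lambda$ be a symmetric matrix for which $\Lambda\hat z$ is a gradient. For each $z$, the field $p^z(u^z-v^z)$ is divergence-free and decays rapidly. It is therefore orthogonal in $L^2(dx)$ to the gradient $\Lambda(z-\hat z)$. Averaging over $z$ and using $\mathbb E[Z-\hat z\mid X_t]=0$, we obtain
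$$\mathbb E\big[(u^Z-\bar u)\cdot\Lambda(Z-\hat z)\big]=\kappa\,\mathbb E\operatorname{tr}(\Lambda\Sigma).$$
Given $X_t$, the vector $u^Z-\bar u$ lies in a fixed subspace of dimension at most $k$. Projecting $\Lambda(Z-\hat z)$ onto that subspace and applying Cauchy–Schwarz gives
$$\big(\kappa\,\mathbb E\operatorname{tr}(\Lambda\Sigma)\big)^2\le\mathbb E|u^Z-\bar u|^2\cdot\mathbb E\,\Psi_k(\Lambda\Sigma\Lambda). \tag{3}$$

For the first claim, take $\Lambda=I$, multiply (3) by $\kappa^2$, and take square roots. Then integrate against $m$ and apply Cauchy–Schwarz again.

For Gaussian $\mu$, the matrix $\Sigma$ does not depend on $x$, and $\hat z$ is affine with Jacobian $\alpha\Sigma/\sigma^2$. Hence every symmetric $\Lambda$ commuting with $\Sigma$ is allowed. With the matrix of Lemma A.1, (3) becomes $\mathbb E|u^Z-\bar u|^2\ge\kappa^2\Phi_k(\Sigma)$. Integrating against $m$ proves the second claim. ∎

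### 4.5 Laminated parametrizations

Let $2\le k\le d$. To treat known and unknown data together, fix a class $\mathcal P$. It is either a single data distribution or the set of all data distributions on a fixed closed ball. Normalize by
$$N_u=S_u\big/\,\mathbb E|Z-\mathbb EZ|^2.$$
Appendix B shows that $\int\operatorname{tr}N_u$ is bounded over $\mathcal P$, and that the following hold uniformly over $\mu\in\mathcal P$.

- **(U1)** Every Borel set $Y$ contains compact sets $K$ for which $\int_{Y\setminus K}\operatorname{tr}N_u$ is arbitrarily small.
- **(U2)** For Borel $Y$ and continuous $1$-periodic $q$, we have $\int_Yq(a\cdot x/\delta)N_u\to(\int_0^1q)\int_YN_u$ as $\delta\to0$.
- **(U3)** Let $\tilde u=B_\delta(t,x)u+\delta r_\delta$, where the matrices $B_\delta$ are uniformly bounded and $r_\delta$ is as in Lemma 4.1(c). Then $N_{\tilde u}-B_\delta N_uB_\delta^\top\to0$ in $L^1$.

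The *rank* of $u$ at $(t,x)$ is the dimension of the linear span of $\{u_t^z(x):z\in\mathbb R^d\}$. Let $M\in\mathbb F_k$, with pseudoinverse $M^+$. A bounded, relatively open set $O\subset[0,1]\times\mathbb R^d$ is an *$M$-cell* for $u$ if:

1. $u$ takes values in $\operatorname{ran}M$ on $O$;
2. for some compact $K\subset O$ and some vector $e$, it takes values in $\mathbb Re$ on $O\setminus K$.

We call $M$ *realizable* if the following holds for every family $u$, every $M$-cell $O$ for $u$, and every $\varepsilon>0$. There is a family $\tilde u\sim u$ that equals $u$ outside a compact subset of $O$, has rank at most $k$ on $O$, and satisfies
$$\int_O\operatorname{tr}N_{\tilde u}\le\int_O\operatorname{tr}(M^+N_u)+\varepsilon\qquad\text{for all }\mu\in\mathcal P.$$
Orthogonal projections of rank $k$ are realizable, with $\tilde u=u$. The second condition on a cell will let us switch layers off near its boundary without exceeding rank two.

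**Lemma 4.10.** Let $M=\sum_{l=1}^n\lambda_lM_l$ be a convex combination of realizable matrices, with all $\lambda_l>0$. Suppose that $M_la=\theta a$ for all $l$, for some unit vector $a$ and some $\theta>0$. Then $M$ is realizable.

*Proof.* Let $u,O,K,e$ be given, and fix $\eta>0$.

*Construction.* Choose disjoint periodic open sets $I_0,\dots,I_n\subset\mathbb R$ and profiles $\chi_l$ supported in $I_l$, such that
$$\int_0^1\chi_l^2\le(1+\eta)/\lambda_l\qquad\text{for }l\ge1.$$
To do so, give $I_l$ slightly less than a fraction $\lambda_l$ of each period, and place $I_0$ in what remains.

Next choose smooth $[0,1]$-valued functions $\psi,\zeta$ with compact support in $O$. We require $\psi=1$ on $K$, and $\zeta=1$ on an open set $O'\supset\operatorname{supp}\psi$. By (U1) we may also require
$$\|1+\chi_0\|_\infty^2\int_{O\cap\{\psi<1\}}\operatorname{tr}N_u\le\eta. \tag{4}$$

Let $\Pi=I-aa^\top$, which commutes with $M^+$ and with every $M_l$. Put
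$$B_l=\lambda_lM_lM^+\Pi,\qquad g_0=(\zeta-\psi)\Pi u,\qquad g_l=\psi B_lu\quad(l\ge1).$$
All the $g_l$ are orthogonal to $a$, and $g_0$ takes values in $\mathbb R\Pi e$. Since $\Pi u\in\operatorname{ran}M$ on $O$, they sum to $\zeta\Pi u$. With $T_l$ built from $a$ and $\chi_l$, define
$$\tilde u=u-\zeta\Pi u+\sum_{l=0}^nT_lg_l .$$
Then $\tilde u\sim u$. For small $\delta$, it equals $u$ outside a compact subset of $O$, and the compact set $L=\operatorname{supp}\psi+[-\delta,\delta]a$ lies in $O'$.

*Rank.* For $l\ge1$, let
$$O_l=O'\cap\{a\cdot x/\delta\in I_l\},\qquad K_l=L\cap\{a\cdot x/\delta\in\operatorname{supp}\chi_l\},$$
and let $O_*=O\setminus\bigcup_{l\ge1}O_l$. We apply Lemma 4.1(b).

On $O_l$, the vector $u-\zeta\Pi u$ and all $T_jg_j$ with $j\neq l$ lie in $\mathbb Ra$. The term $T_lg_l$ lies in $\mathbb Ra+\operatorname{ran}M_l=\operatorname{ran}M_l$, and it lies in $\mathbb Ra$ off $K_l$. Thus $O_l$ is an $M_l$-cell for $\tilde u$.

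On $O_*$, we have $T_lg_l\in\mathbb Ra$ for $l\ge1$. Both $T_0g_0$ and $u-\zeta\Pi u$ lie in $\operatorname{span}(a,e)$, the latter because $\zeta=1$ on $K$. So $\tilde u$ has rank at most $2\le k$ on $O_*$.

*Cost.* By Lemma 4.1(c), $\tilde u=Bu+\delta r_\delta$ with
$$B=aa^\top+\big(1-\zeta+\chi_0^\delta(\zeta-\psi)\big)\Pi+\psi\sum_{l\ge1}\chi_l^\delta B_l .$$
On $O_l$,
$$B^\top M_l^+B=\theta^{-1}aa^\top+\psi^2(\chi_l^\delta)^2\lambda_l^2\,\Pi M^+M_lM^+\Pi .$$
On $O_*$, since $\theta\le1$,
$$B^\top B\preceq\theta^{-1}aa^\top+\|1+\chi_0\|_\infty^2\mathbf 1_{\{\psi<1\}}I.$$
Moreover, $\theta^{-1}aa^\top+\sum_l\lambda_l\Pi M^+M_lM^+\Pi=M^+$. Using (U2), (U3) and (4), we get, as $\delta\to0$,
$$\int_{O_*}\operatorname{tr}N_{\tilde u}+\sum_{l\ge1}\int_{O_l}\operatorname{tr}(M_l^+N_{\tilde u})\le(1+\eta)\int_O\operatorname{tr}(M^+N_u)+\eta+o(1).$$
Choose $\eta$ small, and then $\delta$ small. Finally, apply the realizability of each $M_l$ on the disjoint cells $O_l$. ∎

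**Lemma 4.11.** Every $M\in\mathbb F_k$ is realizable.

*Proof.* In an orthonormal eigenbasis $f_1,\dots,f_d$, write $M=\operatorname{diag}(\theta_1,\dots,\theta_d)$ with $\theta_1>0$. The vector $(\theta_2,\dots,\theta_d)$ is a convex combination of vertices of the polytope
$$\Big\{y\in[0,1]^{d-1}:\sum_iy_i=k-\theta_1\Big\}.$$
By Lemma 4.10 with $a=f_1$, we may assume that it is itself a vertex. A vertex has at most one coordinate outside $\{0,1\}$.

If $\theta_1=1$, then $M$ is a projection. Otherwise, one coordinate $\theta_i$ with $i\ge2$ equals $1-\theta_1$, another $k-1$ coordinates equal $1$, and the rest vanish. Let $P$ project onto the eigenvectors with eigenvalue $1$. Then
$$M=\theta_1(P+f_1f_1^\top)+(1-\theta_1)(P+f_if_i^\top).$$
Since $k\ge2$, there is a unit vector $a\in\operatorname{ran}P$. Both projections fix it, so Lemma 4.10 applies again. ∎

**Theorem 4.12.** Let $M(t,x)$ be a Borel function taking finitely many positive definite values in $\mathbb F_k$. For every family $u$ and every $\varepsilon>0$, there is a family $\tilde u\sim u$ with $k$ outputs such that
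$$\int\operatorname{tr}N_{\tilde u}\le\int\operatorname{tr}(M^{-1}N_u)+\varepsilon\qquad\text{for all }\mu\in\mathcal P.$$

*Proof.* We use one more layering to create cells. Let $M=M_j$ on $Y_j$, where the $Y_j$ form a finite partition, and let $H=\max_j\|M_j^{-1}\|$. Fix $\eta>0$, and take $a=e_1$ and $\Pi=I-e_1e_1^\top$.

Choose disjoint periodic open sets $I_1,\dots,I_d$ and profiles $\chi_i$ supported in them, with $\int_0^1(\chi_1-1)^2\le\eta$. Let $c=\max_i\|\chi_i\|_\infty$. By (U1), choose compact sets $C_j\subset Y_j$ with
$$c^2\int_{(\bigcup_jC_j)^{\mathrm c}}\operatorname{tr}N_u\le\eta.$$
Take disjoint bounded open sets $Q_j\supset C_j$. Let $\psi$ be a smooth $[0,1]$-valued function, compactly supported in $\bigcup_jQ_j$ and equal to $1$ on $\bigcup_jC_j$. Define
$$\tilde u=u_1e_1+T_1(\psi\Pi u)+\sum_{i=2}^dT_i\big((1-\psi)u_ie_i\big),$$
so that $\tilde u\sim u$.

For small $\delta$, the set $O_j=Q_j\cap\{x_1/\delta\in I_1\}$ is an $M_j$-cell for $\tilde u$. Indeed, $M_j$ has full range, and by Lemma 4.1(b) we have $\tilde u\in\mathbb Re_1$ on $O_j$ outside the compact subset
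$$\big((Q_j\cap\operatorname{supp}\psi)+[-\delta,\delta]e_1\big)\cap\{x_1/\delta\in\operatorname{supp}\chi_1\}.$$
Outside $\bigcup_jO_j$, the term $T_1(\psi\Pi u)$ lies in $\mathbb Re_1$ and at most one $\chi_i^\delta$ is nonzero. The rank there is at most two.

We have $\tilde u=Bu+\delta r_\delta$, where $B$ is diagonal with entries $1$ and $\psi\chi_1^\delta+(1-\psi)\chi_i^\delta$ for $i\ge2$. Thus $\|B\|\le c$. On $C_j$ we have $B=I+(\chi_1^\delta-1)\Pi$. Since $\chi_1-1$ has mean zero, the average of $B^\top M_j^{-1}B$ over a period is at most $M_j^{-1}+\eta HI$.

Let $G=M_j^{-1}$ on $O_j$ and $G=I$ elsewhere. Then $G\preceq M_j^{-1}$ on $C_j$, and $G\preceq HI$ everywhere. By (U2) and (U3),
$$\int\operatorname{tr}(GN_{\tilde u})\le\int\operatorname{tr}(M^{-1}N_u)+\eta H\int\operatorname{tr}N_u+\eta H+o(1).$$
Choose $\eta$ small, then $\delta$ small, and apply Lemma 4.11 on each $O_j$. The resulting family has rank at most $k$ everywhere, so it has $k$ outputs. ∎

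### 4.6 The cost of $k$ outputs

**Theorem 4.13.** Let $2\le k\le d$.

(a) For all $R,\varepsilon>0$, there is one admissible family $u$ with $k$ outputs such that
$$\mathcal V(u)\le\Big(\frac dk+\varepsilon\Big)\mathcal V(v)$$
for every data distribution on the ball of radius $R$. The constant $d/k$ cannot be lowered, even if $u$ may depend on the data distribution.

(b) For every data distribution,
$$\mathcal V_k=\inf_{u\text{ admissible}}\int\Phi_k(S_u),$$
with no restriction on the number of outputs in the infimum. Moreover,
$$\frac{\mathcal V(v)^2}{\int\Psi_k(S_v)}\le\mathcal V_k\le\int\Phi_k(S_v). \tag{5}$$

(c) For Gaussian data with covariance $C$,
$$\mathcal V_k=\int_0^1\kappa_t^2\,\Phi_k\Big(C\big(I+\alpha_t^2C/\sigma_t^2\big)^{-1}\Big)\,m(dt).$$

*Proof.* (a) Apply Theorem 4.12 to $v$ with $M=(k/d)I$. By Lemma B.1(c), the additive error can be absorbed into the factor.

For sharpness, let $\mu$ be uniform on the sphere of radius $r$, and let $r\to0$. The matrices $\Sigma_t(x)/r^2$ are bounded and converge pointwise to $I/d$. By dominated convergence, $\int\Psi_k(S_v)/\mathcal V(v)\to k/d$. Now apply Theorem 4.9.

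(b) If $u$ has $k$ outputs, then $S_u$ has rank at most $k$, so $\Phi_k(S_u)=\operatorname{tr}S_u$ by Lemma A.1. Hence the infimum is at most $\mathcal V_k$.

Conversely, let $u$ be admissible, and let $M_1,M_2,\dots$ be dense among the positive definite elements of $\mathbb F_k$. The integrable functions $\min_{j\le n}\operatorname{tr}(M_j^{-1}S_u)$ decrease to $\Phi_k(S_u)$. Apply Theorem 4.12 with $\mathcal P=\{\mu\}$, taking $M(t,x)$ to be the first minimizer among $M_1,\dots,M_n$. Letting $n\to\infty$ gives $\mathcal V_k\le\int\Phi_k(S_u)$. The choice $u=v$ and Theorem 4.9 give (5).

(c) The upper bound in (5) matches the second bound of Theorem 4.9, and the matrix inside $\Phi_k$ is $\Sigma_t$. ∎

**Example 4.14.** For $k=d$, the two sides of (5) agree. The standard velocity therefore has the smallest loss floor among all admissible families.

**Example 4.15.** If $\mu$ is an isotropic Gaussian on an $n$-dimensional subspace, then $\mathcal V_k=\max(1,n/k)\,\mathcal V(v)$ for every time weighting.

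The same factor governs curved data at low noise.

**Corollary 4.16.** Let $2\le k\le d$, and let $\mu$ have a continuous positive density on a compact smooth submanifold of dimension $n\ge1$ without boundary. For every $\varepsilon>0$ there is $s_0>0$ such that, whenever $m$ is supported on times with $\sigma_t\le s_0\alpha_t$,
$$\Big|\frac{\mathcal V_k}{\mathcal V(v)}-\max\Big(1,\frac nk\Big)\Big|\le\varepsilon .$$

*Proof.* Insert the three limits of Lemma C.1 into (5). ∎

**Remark 4.17.** The nearly optimal velocities are smooth, but they oscillate on small spatial scales. Our results concern the number of outputs and the variance of the target. They do not bound the size of a network that learns that target, or the number of solver steps.

### 4.7 Diffusion samplers

Suppose the generator has an additional fixed term $\epsilon_t\Delta$, with $\epsilon_t\ge0$ smooth. The standard conditional drift becomes
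$$v^z_t+\epsilon_t\nabla\log p_t^z=\big(\beta_t-\epsilon_t/\sigma_t^2\big)x+\big(\kappa_t+\epsilon_t\alpha_t/\sigma_t^2\big)z .$$
A family solves the new KFE exactly when it is related to this drift by $\sim$. The proofs above use only that $v^z=\beta x+\kappa z$ with smooth coefficients and $\kappa>0$. Theorems 4.2, 4.6 and 4.13 therefore hold for the drift, with these new coefficients.

## Appendix A. Properties of $\Phi_k$

**Lemma A.1.** Let $S\succeq0$ have eigenvalues $s_1\ge\dots\ge s_d$. If $\operatorname{rank}S\le k$, then $\Phi_k(S)=\operatorname{tr}S$. Otherwise,
$$\Phi_k(S)=\sum_i\sqrt{s_i}\,\max(\sqrt{s_i},\tau),\qquad\text{where }\tau>0\text{ solves }\sum_i\min(1,\sqrt{s_i}/\tau)=k.$$
In both cases there is a symmetric $\Lambda$ commuting with $S$ such that
$$\operatorname{tr}(\Lambda S)=\Psi_k(\Lambda S\Lambda)=\Phi_k(S).$$

*Proof.* Work in an eigenbasis, and call the claimed value $Q$. In the first case, let $\theta_i=\mathbf 1_{\{i\le k\}}$. In the second, $\tau$ exists by continuity, and we let $\theta_i=\min(1,\sqrt{s_i}/\tau)$. Let $\Lambda$ be diagonal, with entry $1/\theta_i$ where $s_i>0$ and entry $0$ elsewhere. Then $\operatorname{tr}(\Lambda S)=Q$. Taking $M=(1-\eta)\operatorname{diag}(\theta)+\eta(k/d)I$ and letting $\eta\to0$ shows $\Phi_k(S)\le Q$.

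We next check that $\Psi_k(\Lambda S\Lambda)=Q$. This is immediate in the first case. In the second, the nonzero eigenvalues of $\Lambda S\Lambda$ are $\max(s_i,\tau^2)$. If $j$ of the $\theta_i$ equal $1$, then $j<k$ and $\sum_{i>j}\sqrt{s_i}=(k-j)\tau$. Hence
$$\Psi_k(\Lambda S\Lambda)=\sum_{i\le j}s_i+(k-j)\tau^2=Q.$$

Finally, let $M\in\mathbb F_k$ be positive definite. Its diagonal entries lie in $[0,1]$ and sum to $k$, so $\operatorname{tr}(M\Lambda S\Lambda)\le Q$. By Cauchy–Schwarz,
$$Q^2=\operatorname{tr}(\Lambda S)^2\le\operatorname{tr}(M^{-1}S)\operatorname{tr}(M\Lambda S\Lambda)\le Q\operatorname{tr}(M^{-1}S),$$
so $\Phi_k(S)\ge Q$. ∎

By its definition, $\Phi_k$ is also positively homogeneous and upper semicontinuous, and $\Phi_k(S)\le(d/k)\operatorname{tr}S$.

## Appendix B. Uniformity in the data distribution

**Lemma B.1.** Let $\mathcal P$ be as in Section 4.5.

(a) For every family $u$, the set $\{N_u:\mu\in\mathcal P\}$ is relatively compact in $L^1(m\otimes dx)$.

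(b) For $r_\delta$ as in Lemma 4.1(c), $\int\operatorname{tr}N_{r_\delta}$ is bounded uniformly in $\delta$ and $\mu$.

(c) $\inf_{\mu\in\mathcal P}\int\operatorname{tr}N_v>0$.

Consequently, (U1)–(U3) hold.

*Proof.* For a single $\mu$, parts (a) and (b) follow from the growth bounds and the exponential moments. Part (c) holds because every posterior is equivalent to $\mu$, and so is not a point mass.

For distributions on a ball, write
$$S_u=\frac12\iint(u^z-u^{z'})(u^z-u^{z'})^\top\,\frac{p_t^zp_t^{z'}}{p_t}\,\mu(dz)\,\mu(dz').$$
Uniformly in $\mu$ and in $z,z'$ in the ball, the ratio $p_t^zp_t^{z'}/p_t$ and its first derivatives in $(t,x)$ are bounded by $Ce^{-|x|^2/C}$. The ratio is also bounded below by a positive constant on $\{|x|\le1\}$. The difference $u^z-u^{z'}$ and its first derivatives in $(t,x)$ are bounded by $Ce^{C|x|}|z-z'|$. Finally,
$$\frac12\iint|z-z'|^2\,\mu(dz)\,\mu(dz')=\mathbb E|Z-\mathbb EZ|^2.$$
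So the functions $N_u$ are equicontinuous and have a common bounded, integrable majorant. The Arzelà–Ascoli theorem and dominated convergence give (a). The same upper bound, without derivatives, gives (b). The lower bound on the ratio gives (c).

For a single integrable function, (U1) is inner regularity and (U2) is the Riemann–Lebesgue lemma for periodic functions. A finite net extends both to relatively compact subsets of $L^1$. For (U3), expand the covariance of $B_\delta u+\delta r_\delta$, and use (a), (b) and Cauchy–Schwarz. ∎

## Appendix C. Posterior covariance near a manifold

**Lemma C.1.** Let $\mu$ be as in Corollary 4.16. Let $g\sim\mathcal N(0,I)$ be independent of $Z$, and let $\Sigma^s=s^{-2}\operatorname{Cov}(Z\mid Z+sg)$. As $s\to0$,
$$\mathbb E\operatorname{tr}\Sigma^s\to n,\qquad \mathbb E\,\Psi_k(\Sigma^s)\to\min(n,k),\qquad \limsup\mathbb E\,\Phi_k(\Sigma^s)\le n\max(1,n/k).$$

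*Proof.* Let $f$ be the density of $\mu$ on the manifold $\mathcal M$, and fix $Z=z$ and $g$. In the coordinate $y=(z'-z)/s$, the posterior has density proportional to $f(z+sy)e^{-|y-g|^2/2}$ on $(\mathcal M-z)/s$. These manifolds converge smoothly on compact sets to $T_z\mathcal M$. Their volume in a ball of radius $r$ is at most $Cr^n$, uniformly in $s$. So the first two posterior moments converge, and $\Sigma^s$ tends to the orthogonal projection onto $T_z\mathcal M$.

Moreover,
$$\operatorname{tr}\Sigma^s=\operatorname{tr}\operatorname{Cov}(g\mid Z+sg)\le\mathbb E\big[|g|^2\mid Z+sg\big],$$
and the right side is uniformly integrable. This gives the first two limits. The third follows from Fatou's lemma applied to $(d/k)\operatorname{tr}\Sigma^s-\Phi_k(\Sigma^s)\ge0$, the upper semicontinuity of $\Phi_k$, and Lemma A.1. ∎
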